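# A trust region method for nonsmooth minimization on closed sets: exact conditions on radii and curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez and Moretti proved that the limit points of their nonsmooth trust region method are critical when the feasible set is a polyhedron, the iteration function is subhomogeneous, the initial radii $\delta_k$ are bounded away from zero and the curvature bounds $M_k$ are bounded. We obtain the same conclusion on any closed set and without subhomogeneity. We keep their accuracy assumption and use a semicontinuity hypothesis that holds in their setting and for all continuous iteration functions. The two bounds are replaced by one weaker condition on $\{\delta_k,M_k\}$, which is necessary and sufficient for this class of problems.

We also consider $M_k=O(k^a)$ and $1/\delta_k=O(k^b)$. Suppose that the objective is continuous with Kurdyka–Łojasiewicz exponent $\theta\in[1/2,1)$, the model error is quadratic, the iterates are bounded and the steps give quadratic decrease. Then convergence to a Bouligand stationary point is guaranteed if and only if $b\le1$ and $a+(2\theta-1)(1+2\max\{a,b\})<1$.

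**Key words.** Trust regions, nonsmooth functions, nonconvex constraints, Bouligand stationarity.

## 1 Introduction

Sparsity, rank and complementarity constraints lead to problems

$$\text{Minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is closed but neither convex nor regular. A point $x\in\Omega$ is *Bouligand* (or *Fréchet*) *stationary* if

$$\liminf_{z\to x,\ z\in\Omega\setminus\{x\}}\frac{f(z)-f(x)}{\|z-x\|}\ge0. \tag{2}$$

This property does not pass to limits. A descent method can drive a stationarity measure to zero and still converge to a point where (2) fails (see [11]).

Martínez and Moretti [12] studied (1) for polyhedral $\Omega$. Following Qi and Sun [17], they model $f(x_k+s)-f(x_k)$ by $\phi(x_k,s)+\frac12s^TB_ks$, where the iteration function $\phi$ is subhomogeneous in $s$ and $\|B_k\|_2\le M_k$. Their Theorem 3.2 says that all limit points are critical if $\{M_k\}$ is bounded and the first radius $\delta_k$ of each iteration is bounded away from zero. They show that their geometric lemma fails for some convex sets, and they ask whether the two bounds can be relaxed.

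For smooth $f$, Martínez and Santos [13] treated closed sets under a regularity hypothesis. Later nonsmooth trust region methods cover convex feasible sets [1] and sums of a smooth and a lower semicontinuous function [2]. For unbounded $B_k$, the theory of Powell [16] and Toint [21] and its extensions [6], [10], [19] make a stationarity measure vanish along a subsequence. Variable metric methods converge under the Kurdyka–Łojasiewicz (KL) inequality to points that are stationary for the limiting subdifferential [8]. Without regularity, neither of the last two conclusions implies (2).

The closest results that do give (2) concern projected and proximal gradient steps. Lipschitz gradients are treated in [20] and [15]. Olikier and Waldspurger [14] proved that projected gradient descent, with initial step lengths bounded away from zero, accumulates only at Bouligand stationary points for any $C^1$ function on any closed set. See [9] and [22] for further developments.

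We prove the following results.

(a) Theorem 3.2 of [12] extends to all closed sets and to iteration functions that are not subhomogeneous, under the semicontinuity hypothesis A4′ below. Its two bounds can be replaced by the weaker Condition R, and by nothing weaker in this class (Theorems 3.2 and 5.1). In particular, (2) holds at all limit points for $f=h\circ F+\psi$ with its natural model, where $F$ is $C^1$, $h$ is locally Lipschitz and $\psi$ is lower semicontinuous.

(b) For continuous KL objectives, models with quadratic error, bounded iterates and steps with quadratic decrease, we determine exactly which polynomial rates of growth of $M_k$ and decay of $\delta_k$ guarantee convergence to a point satisfying (2) (Theorems 3.4 and 5.2).

(c) We characterize the closed convex sets on which the theorem of [12] holds with its assumptions on $f$ and $\phi$ unchanged (Theorem 5.3).

Section 2 describes the algorithm and Section 3 contains the convergence theorems. Section 4 relates critical points to (2). The counterexamples are in Section 5, and Section 6 discusses the scope of the results.

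## 2 Main model algorithm

Let $\Omega$ be nonempty and closed, $f:\Omega\to\mathbb R$ and $\phi:\Omega\times\mathbb R^n\to\mathbb R$. Fix a norm $\|\cdot\|$ and $\nu\ge1$ such that $\|s\|/\nu\le\|s\|_2\le\nu\|s\|$ for all $s$. We call $s$ *feasible at* $x$ if $x+s\in\Omega$. Assumptions A1–A5 keep the labels they have in [12].

**A1.** For each $x\in\Omega$, the function $\phi(x,\cdot)$ is lower semicontinuous and vanishes at $0$.

**A2.** $\phi(x,ts)\le t\phi(x,s)$ whenever $s$ is feasible at $x\in\Omega$ and $t\in[0,1]$.

Assumption A2 serves only for comparison with [12]. Under A1, for $\Delta>0$ and $M\ge0$, the minimum

$$m(x,\Delta,M)=\min\Big\{\phi(x,s)+\frac M2\|s\|_2^2:\ x+s\in\Omega,\ \|s\|\le\Delta\Big\}$$

is attained and is nonpositive. We call $x\in\Omega$ *critical* if

$$\liminf_{s\to0,\ s\ne0,\ x+s\in\Omega}\frac{\phi(x,s)}{\|s\|}\ge0. \tag{3}$$

Isolated points of $\Omega$ satisfy (2) and (3) by convention. The first lemma shows that (3) extends the definition used in [12].

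**Lemma 2.1.** *Assume A1. If $m(x,\Delta,M)=0$ for some $\Delta>0$ and $M\ge0$, then $x$ is critical. The converse holds if $\Omega$ is convex and A2 holds.*

**Proof.** If $m(x,\Delta,M)=0$, then $\phi(x,s)\ge-\frac M2\|s\|_2^2$ for all small feasible $s$, which gives (3). For the converse, suppose that $\phi(x,s)<0$ for some feasible $s$. For $t\in(0,1]$, the vector $ts$ is feasible and $\phi(x,ts)/\|ts\|\le\phi(x,s)/\|s\|<0$, so (3) fails. **QED**

Fix a function $G:\Omega\to[0,\infty)$ that is bounded on bounded sets, and write $G_k=G(x_k)$. Iteration $k$ starts from $x_k\in\Omega$.

**Algorithm 2.1.** Choose $\delta_k>0$, a symmetric matrix $B_k$ and $M_k\ge\|B_k\|_2$. Put $\Phi_k(s)=\phi(x_k,s)+\frac12s^TB_ks$ and $\Delta=\delta_k$.

**Step 1.** Compute $q=m(x_k,\Delta,M_k+G_k/\Delta)$ and a minimizer $s^Q$. Stop if $q=0$.

**Step 2.** Choose $s^c$, feasible at $x_k$, with $\|s^c\|\le\Delta$ and $\Phi_k(s^c)\le0.1q$.

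**Step 3.** If $f(x_k+s^c)\le f(x_k)+0.1\Phi_k(s^c)$, end the iteration with $s_k=s^c$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+s_k$. Otherwise replace $\Delta$ by a number in $[0.1\Delta,0.9\Delta]$ and go to Step 1.

**Remarks.** The choice $s^c=s^Q$ is always admissible. With $G\equiv0$ and $\inf\delta_k>0$, this is the algorithm of [12]. (A coefficient $M_k$ instead of $M_k/2$ in Step 1 amounts to doubling $M_k$.)

The optional term $G_k/\Delta$, which imitates a device of [2], makes Step 1 cheap in the smooth case. Let $f$ be $C^1$, $\phi(x,s)=\nabla f(x)^Ts$, $\|\cdot\|=\|\cdot\|_2$ and $G=1+2\|\nabla f\|_2$. Put $\lambda=M_k+G_k/\Delta$. Any projection $y$ of $x_k-\nabla f(x_k)/\lambda$ onto $\Omega$ satisfies $\|y-x_k\|_2\le2\|\nabla f(x_k)\|_2/\lambda\le\Delta$. So one projection solves Step 1, even if $\Omega$ is not convex.

We write $d_k=f(x_k)-f(x_{k+1})$. The analysis rests on the fact that the trial radii cannot jump over an interval $[r,10r]$. Hence descent at the single scale $r$ suffices, and no step has to be rescaled. Olikier and Waldspurger [14, Section 5.1] use this idea for the step length of projected gradient descent.

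**Lemma 2.2.** *Assume A1. Let $0<r\le\delta_k$ and $D>0$ be such that*

(i) *$m(x_k,r,M_k+G_k/r)\le-D$;*

(ii) *$f(x_k+s)-f(x_k)\le\Phi_k(s)+0.09D$ for all $s$ feasible at $x_k$ with $\|s\|\le10r$.*

*Then iteration $k$ produces $x_{k+1}$, and $d_k\ge0.01D$.*

**Proof.** For a trial radius $\Delta\ge r$, (i) gives $q\le-D$. So the algorithm does not stop, and $\Phi_k(s^c)\le-0.1D$. If also $\Delta\le10r$, then (ii) gives

$$f(x_k+s^c)-f(x_k)\le\Phi_k(s^c)-0.9\Phi_k(s^c),$$

and the step is accepted. Thus a rejected radius $\Delta\ge r$ exceeds $10r$, and its successor exceeds $r$. Since the radii decrease geometrically, a step is accepted with $\Delta_k\ge r$. Then $d_k\ge-0.1\Phi_k(s_k)\ge0.01D$. **QED**

The next assumption is equivalent to the sequential form given in [12].

**A3.** For each $x\in\Omega$ and $\varepsilon>0$ there is $\rho>0$ such that

$$f(y+s)-f(y)\le\phi(y,s)+\varepsilon\|s\|$$

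whenever $y,\,y+s\in\Omega$, $\|y-x\|\le\rho$ and $\|s\|\le\rho$.

**Lemma 2.3.** *Assume A1 and A3. Given $x\in\Omega$, $\alpha>0$, $\delta>0$ and $M\ge0$, there is $t_0>0$ with the following property. If $0<t\le t_0$ and*

$$\|x_k-x\|\le t_0,\qquad \delta_k\ge\delta,\qquad M_k\le M,\qquad m(x_k,t,0)\le-\alpha t,$$

*then iteration $k$ produces $x_{k+1}$, and $d_k\ge\alpha t/200$.*

**Proof.** Let $\bar G$ bound $G$ near $x$, and choose $\omega\ge1$ with $\nu^2\bar G/\omega\le\alpha/2$. We apply Lemma 2.2 with $r=\omega t$ and $D=\alpha t/2$. For $t_0$ small we have $r\le\delta$, $G_k\le\bar G$ and $\nu^2Mt\le\alpha/2$. Testing with a minimizer for $m(x_k,t,0)$ gives

$$m(x_k,r,M_k+G_k/r)\le-\alpha t+\frac{\nu^2t^2}2\Big(M+\frac{\bar G}{\omega t}\Big)\le-D.$$

Now use A3 with $\varepsilon=0.002\alpha/\omega$. After a further reduction of $t_0$, every feasible $s$ with $\|s\|\le10r$ satisfies

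$$f(x_k+s)-f(x_k)-\Phi_k(s)\le0.02\alpha t+50\nu^2M\omega^2t^2\le0.09D.$$

So (i) and (ii) hold. **QED**

**Theorem 2.4.** *Assume A1 and A3. If $x_k$ is not critical, iteration $k$ produces $x_{k+1}$ after finitely many trials.*

**Proof.** There are $\alpha>0$ and arbitrarily small feasible $s\ne0$ with $\phi(x_k,s)\le-\alpha\|s\|$. Apply Lemma 2.3 with $x=x_k$, $\delta=\delta_k$, $M=M_k$ and $t=\|s\|$. **QED**

## 3 Global convergence

By Theorem 2.4, if only finitely many iterates are generated, the last one is critical. From now on the sequence is infinite, so $d_k>0$ for all $k$. The remaining assumptions of [12] are the following.

**A4.** There is $\bar\Delta>0$ such that $\phi(\cdot,s)$ is upper semicontinuous whenever $\|s\|\le\bar\Delta$.

**A5.** On $\Omega$, $f$ is lower semicontinuous or bounded below.

We replace A2, A4 and polyhedrality by one hypothesis.

**A4′.** For each $x\in\Omega$ there is $\rho>0$ such that

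$$\limsup_{y\to x,\ y\in\Omega}m(y,2\|s\|,0)\le\tfrac12\phi(x,s)$$

whenever $s$ is feasible at $x$, $\|s\|\le\rho$ and $\phi(x,s)<0$.

A closed convex set $\Omega$ has *property P* if, whenever $x$ and $x+s$ belong to $\Omega$, we have $y+s/2\in\Omega$ for all $y\in\Omega$ near $x$. Polyhedra have property P [12, Lemma 3.1]. Properties of this kind are studied in [18] and [4].

**Lemma 3.1.** *Under A1, each of the following conditions implies A4′:*

(a) *for every $z\in\Omega$, the function $y\mapsto\phi(y,z-y)$ is upper semicontinuous on $\Omega$ (for instance, $\phi$ is continuous);*

(b) *$\Omega$ is convex with property P, and A2 and A4 hold;*

(c) *$\Omega$ is convex, A4 holds, and each $\phi(x,\cdot)$ is continuous.*

**Proof.** Let $s$ be feasible at $x$ with $\phi(x,s)<0$, and let $y\in\Omega$ tend to $x$. In cases (b) and (c), let $\|s\|\le\bar\Delta/2$.

(a) The vector $x+s-y$ is feasible at $y$, its norm is eventually at most $2\|s\|$, and $\limsup\phi(y,x+s-y)\le\phi(x,s)$.

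(b) The vector $s/2$ is eventually feasible at $y$, and $\limsup\phi(y,s/2)\le\phi(x,s/2)\le\phi(x,s)/2$.

(c) Choose $s'$ near $s$ such that $x+s'$ is in the relative interior of $\Omega$, $\|s'\|\le2\|s\|$ and $\phi(x,s')\le\phi(x,s)/2$. The point $y+s'$ lies in the affine hull of $\Omega$ and tends to $x+s'$, so it eventually lies in $\Omega$. By A4, $\limsup\phi(y,s')\le\phi(x,s')$. **QED**

To state the condition on the parameters, put

$$\eta_k=\min\Big\{\delta_k,\frac1{1+M_k}\Big\}.$$

For $\eta>0$, let $j_\eta(k)$ be the first index $j\ge k$ with $\eta_j\ge\eta$, and let

$$S_\eta(k)=\sum_{k\le i<j_\eta(k)}\delta_i,$$

with $S_\eta(k)=\infty$ if there is no such index. This sum bounds the distance travelled before the next iteration with a substantial radius and a moderate curvature bound.

**Condition R.** For every infinite set $K\subset\mathbb N$ there is $\eta>0$ such that $\liminf_{k\in K}S_\eta(k)=0$.

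**Theorem 3.2.** *Let $\Omega$ be closed, and assume A1, A3, A4′ and A5. If the parameters used by Algorithm 2.1 satisfy Condition R, then every limit point of $\{x_k\}$ is critical.*

**Proof.** Let $x_k\to x_*$ along an infinite set $K$. By A5, the decreasing sequence $\{f(x_k)\}$ is bounded below, so $d_k\to0$.

By Condition R, after passing to a subset of $K$, there is $\eta>0$ with $S_\eta(k)\to0$ along $K$. Write $j=j_\eta(k)$. Since $\|s_i\|\le\delta_i$, we have $\|x_j-x_k\|\le S_\eta(k)$. Therefore, along $K$,

$$x_j\to x_*,\qquad\delta_j\ge\eta,\qquad M_j\le1/\eta. \tag{4}$$

Suppose that $x_*$ is not critical. Then there are $\alpha>0$ and arbitrarily small $s\ne0$, feasible at $x_*$, with $\phi(x_*,s)\le-8\alpha\|s\|$. Take $t_0$ from Lemma 2.3 for $x_*$, $\alpha$, $\delta=\eta$ and $M=1/\eta$. Fix one such $s$, so small that A4′ applies and $t=2\|s\|\le t_0$. By A4′ and (4),

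$$\limsup_{k\in K}m(x_j,t,0)\le-2\alpha t.$$

Lemma 2.3 now gives $d_j\ge\alpha t/200$ for all large $k\in K$. Since $t$ is fixed and $j\ge k$, this contradicts $d_k\to0$. **QED**

**Remark.** If $\inf\delta_k>0$ and $\sup M_k<\infty$, then $S_\eta\equiv0$ for small $\eta$. So, by Lemmas 2.1 and 3.1(b), Theorem 3.2 contains the main theorem of [12].

Condition R also holds if $\{M_k\}$ is bounded and, for some $N$ and $\delta>0$, any $N$ consecutive iterations include one with $\delta_k\ge\delta$. Indeed, given $K$, take the least $i\in\{0,\dots,N-1\}$ such that $\delta_{k+i}$ does not tend to zero along $K$. For some $\eta>0$, along a subsequence, $S_\eta(k)\le\delta_k+\dots+\delta_{k+i-1}\to0$. Thus any radius update is admissible if the radius is reset periodically.

Condition R excludes both $M_k\to\infty$ and $\delta_k\to0$. To admit these cases we need more structure. The next assumption makes $\phi$ a Taylor-like model, as in [7].

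**A6.** The function $f$ is continuous on $\Omega$. For each compact $C\subset\Omega$ there are $L,\rho>0$ such that

$$|f(x+s)-f(x)-\phi(x,s)|\le L\|s\|^2\qquad\text{if } x\in C,\ x+s\in\Omega,\ \|s\|\le\rho. \tag{5}$$

A vector $\xi$ is a *regular subgradient* at $z\in\Omega$ if $f(y)\ge f(z)+\xi^T(y-z)+o(\|y-z\|)$ as $y\to z$ in $\Omega$. We say that $f$ has *KL exponent* $\theta$ at $x\in\Omega$ if, for some $\kappa>0$,

$$\|\xi\|_2\ge\kappa\,(f(z)-f(x))^\theta$$

for all $z\in\Omega$ near $x$ with $f(z)>f(x)$ and all regular subgradients $\xi$ at $z$. For continuous $f$, the property persists when $\theta$ is increased.

**Lemma 3.3.** *Let $G\equiv0$, and assume A1 and that (5) holds at $x=x_k$. Put $\Lambda_k=L+\nu^2M_k/2$. Suppose that $0<r\le\min\{\delta_k,\rho/10\}$ and that $z\in\Omega$ satisfies*

$$\|z-x_k\|\le r,\qquad f(x_k)-f(z)\ge2500\Lambda_kr^2.$$

*Then $d_k\ge(f(x_k)-f(z))/200$.*

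**Proof.** Put $D=(f(x_k)-f(z))/2$. Testing with $z-x_k$ gives $m(x_k,r,M_k)\le-2D+\Lambda_kr^2\le-D$. For feasible $s$ with $\|s\|\le10r$,

$$f(x_k+s)-f(x_k)-\Phi_k(s)\le100\Lambda_kr^2\le0.08D.$$

Apply Lemma 2.2. **QED**

We shall also require that, for some $\sigma>0$ and all $k$,

$$\Phi_k(s_k)\le-\sigma\|s_k\|_2^2. \tag{6}$$

This can be enforced in Step 2, because $s^Q$ satisfies the inequality whenever $M_k\ge\|B_k\|_2+2\sigma$.

**Theorem 3.4.** *Let $\Omega$ be closed and $G\equiv0$, and assume A1 and A6. Suppose that $\{x_k\}$ is bounded, that (6) holds, and that $f$ has KL exponent $\theta\in[1/2,1)$ at every limit point. Let $M_k=O(k^a)$ and $1/\delta_k=O(k^b)$, where $a,b\ge0$ satisfy*

$$b\le1,\qquad a+(2\theta-1)\big(1+2\max\{a,b\}\big)<1. \tag{7}$$

*Then $\sum\|s_k\|<\infty$, and the limit of $\{x_k\}$ is critical and Bouligand stationary.*

**Proof.** Since the second inequality in (7) is strict, we may increase $\theta$ slightly and assume $\theta>1/2$. Put

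$$\mu=\max\{a,b\},\qquad\gamma=\frac{1-a}{2\theta-1}>1+2\mu.$$

The set $X$ of limit points is compact, the distance from $x_k$ to $X$ tends to zero, and $f$ equals $f_*=\lim f(x_k)$ on $X$. Put $e_k=f(x_k)-f_*>0$. By compactness there are $\kappa,\varepsilon>0$ such that

$$\|\xi\|_2\ge\kappa(f(z)-f_*)^\theta \tag{8}$$

whenever $z\in\Omega$ is within Euclidean distance $2\varepsilon$ of $X$, $f(z)>f_*$ and $\xi$ is a regular subgradient at $z$. Take $L$ and $\rho$ from A6 for a compact set containing the iterates. We consider only $k\ge1$ so large that $e_k\le1$ and $x_k$ is within Euclidean distance $\varepsilon$ of $X$.

*Decrease in one iteration.* Put

$$g_k=\kappa(e_k/2)^\theta,\qquad t_k=c_0\min\{k^{-b},\,k^{-a}e_k^\theta\}.$$

We have $\Lambda_k=O(k^a)$, $1/\delta_k=O(k^b)$ and $e_k^{2\theta}\le e_k$. So $c_0>0$ can be fixed, independently of $k$, such that

$$t_k\le\varepsilon,\qquad\nu t_k\le\min\{\delta_k,\rho/10\},\qquad g_kt_k\le e_k,\qquad5000\nu^2\Lambda_kt_k\le g_k. \tag{9}$$

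Let $z$ minimize $f(y)+\frac{g_k}{2t_k}\|y-x_k\|_2^2$ over $y\in\Omega$ with $\|y-x_k\|_2\le t_k$. We claim that

$$f(x_k)-f(z)\ge g_kt_k/2. \tag{10}$$

If $\|z-x_k\|_2=t_k$, this follows by comparison with $y=x_k$. Otherwise $(g_k/t_k)(x_k-z)$ is a regular subgradient at $z$ whose Euclidean norm is less than $g_k$. Then (8) forces $f(z)-f_*<e_k/2$, and (10) follows from $g_kt_k\le e_k$.

By (9) and (10), Lemma 3.3 applies with $r=\nu t_k$. Hence, for some $c>0$ and all large $k$,

$$d_k\ge c\min\{k^{-b}e_k^\theta,\ k^{-a}e_k^{2\theta}\}. \tag{11}$$

*Rate of the values.* We adapt a standard argument (see [3], [8]) to the two regimes in (11). Let $J$ be the set of large $j$ with $d_j\ge cj^{-b}e_j^\theta$. For $j\in J$, concavity and $b\le1$ give

$$e_j^{1-\theta}-e_{j+1}^{1-\theta}\ge(1-\theta)e_j^{-\theta}d_j\ge(1-\theta)c/j.$$

So $\sum_{j\in J}1/j<\infty$. Consequently, for large $k$, at least $k/2$ of the indices in $[k,2k)$ lie outside $J$. For these indices, convexity and (11) give

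$$e_{j+1}^{1-2\theta}-e_j^{1-2\theta}\ge(2\theta-1)e_j^{-2\theta}d_j\ge(2\theta-1)c\,(2k)^{-a}.$$

The left side is positive for all other indices as well. Summation shows that $e_{2k}^{1-2\theta}$ is at least a constant multiple of $k^{1-a}$. By monotonicity,

$$e_k=O(k^{-\gamma}). \tag{12}$$

*Rate of the iterates.* By (6) and Step 3, $d_j\ge0.1\sigma\|s_j\|_2^2$. The Cauchy–Schwarz inequality gives

$$\sum_{j=k}^{2k-1}\|s_j\|_2\le(10ke_k/\sigma)^{1/2}=O(k^{-(\gamma-1)/2}).$$

Since $\gamma>1$, we can sum over the blocks $[2^ik,2^{i+1}k)$, $i\ge0$. Thus $\sum\|s_j\|<\infty$, and the limit $x_*$ satisfies

$$\|x_k-x_*\|=O(k^{-(\gamma-1)/2}). \tag{13}$$

*Stationarity of the limit.* Suppose that (2) fails at $x_*$. Then there are $\alpha>0$ and $z_i\to x_*$ in $\Omega$ with $r_i=\|z_i-x_*\|>0$ and $f(z_i)\le f_*-\alpha r_i$. Choose $\tau$ with $\mu<\tau<(\gamma-1)/2$, and let $k=k(i)=\lceil r_i^{-1/\tau}\rceil$. Then $r_ik^\tau\to1$. By (12), (13) and $\tau>\mu$,

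$$e_k=o(r_i),\qquad\|x_k-x_*\|=o(r_i),\qquad r_i/\delta_k\to0,\qquad\Lambda_kr_i\to0.$$

Since $f(x_k)-f(z_i)\ge\alpha r_i$, Lemma 3.3 applies for large $i$ with $z=z_i$ and $r=2r_i$. It gives $e_k\ge d_k\ge\alpha r_i/200$, a contradiction. So (2) holds at $x_*$, and (3) follows from (5). **QED**

For $b=0$, condition (7) reads $a<2(1-\theta)/(4\theta-1)$. For subpolynomial rates and semialgebraic data, the exponent need not be known.

**Corollary 3.5.** *Let $\Omega$ be closed, let $\Omega$ and $f$ be semialgebraic, let $G\equiv0$, and assume A1, A6 and (6). If $\{x_k\}$ is bounded and $M_k+1/\delta_k=O(k^a)$ for every $a>0$, then $\{x_k\}$ converges to a Bouligand stationary point.*

**Proof.** A subanalytic function that is continuous on its closed domain has a KL exponent less than one at each point of that domain [5, Theorem 3.1]. Since $f$ is constant on the compact set of limit points, a finite covering gives one exponent $\theta\in[1/2,1)$ valid at all of them. Then (7) holds for small $a=b>0$. **QED**

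## 4 Relations with optimality

Criticality depends on $\phi$, whereas (2) does not. The two notions agree when the model does not overestimate $f$ to first order.

**A0′.** For each fixed $x\in\Omega$, $\phi(x,s)\le f(x+s)-f(x)+o(\|s\|)$ as $s\to0$ with $x+s\in\Omega$.

**Theorem 4.1.** *Under A3, every Bouligand stationary point, and hence every local minimizer, is critical. Under A0′, every critical point is Bouligand stationary.*

**Proof.** By A3 with $y=x$, the lower limit in (2) is at most the one in (3). Assumption A0′ gives the opposite inequality. **QED**

**Theorem 4.2.** *Let $\Omega$ be closed and $f=h\circ F+\psi$, where $F:\mathbb R^n\to\mathbb R^l$ is $C^1$, $h:\mathbb R^l\to\mathbb R$ is locally Lipschitz and $\psi:\mathbb R^n\to\mathbb R$ is lower semicontinuous. Let*

$$\phi(x,s)=h\big(F(x)+F'(x)s\big)+\psi(x+s)-f(x).$$

*Under Condition R, every limit point of Algorithm 2.1 is Bouligand stationary. Moreover, A6 holds if $F'$ is locally Lipschitz and $\psi$ is continuous on $\Omega$.*

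**Proof.** Assumptions A1 and A5 are clear. The function $y\mapsto\phi(y,z-y)$ is the sum of a continuous function and $-\psi(y)$, so Lemma 3.1(a) gives A4′. Finally,

$$f(x+s)-f(x)-\phi(x,s)=h(F(x+s))-h\big(F(x)+F'(x)s\big).$$

Uniformly for $x$ in a compact set, the right side is $o(\|s\|)$, and it is $O(\|s\|^2)$ if $F'$ is locally Lipschitz. This proves A3, A0′ and the assertion about A6. Apply Theorems 3.2 and 4.1. **QED**

No convexity of $h$, $\psi$ or $\Omega$, and no constraint qualification, is required. For example, $h$ may be a minimum or any order statistic of its arguments. Such models generally violate A2.

In the smooth setting of the Remarks in Section 2, the choice $B_k=0$, $M_k=0$, $s^c=s^Q$ is monotone projected gradient descent with step length $\Delta/G_k$. Initial step lengths bounded away from zero give $\inf\delta_k>0$. So Theorem 4.2 includes the Bouligand stationarity result of [14] for that method, with our line search constants.

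## 5 Counterexamples

In the constructions below the norm is Euclidean and $G\equiv0$. Points of $\mathbb R^3$ are written $x=(u,v,w)$, and increments $s=(s_u,s_v,s_w)$. We first show that Condition R is necessary in Theorem 3.2.

**Theorem 5.1.** *Let $\delta_k>0$ and $M_k\ge0$ be any sequences that violate Condition R. There are a linear $f$ on $\Omega=[0,1]^3$ and a continuous $\phi$, satisfying A1, A3, A4′ and A5, such that a run of Algorithm 2.1 with exactly these parameters has a noncritical limit point.*

**Proof.** There is an infinite set $K$ with $\liminf_{k\in K}S_\eta(k)>0$ for all $\eta>0$. Choose a strictly decreasing sequence $\varepsilon_i>0$, $i\ge0$, with

$$\varepsilon_i\le2^{-i-2},\qquad2\varepsilon_i<\liminf_{k\in K}S_{2^{-i-1}}(k).$$

Let $\chi$ be continuous and nondecreasing on $[0,1]$, with $\chi(0)=0$ and $\chi(\varepsilon_i)=2^{1-i}$. Define $i(j)$ by $2^{-i(j)-1}<\eta_j\le2^{-i(j)}$, and put

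$$T_k=\sum_{j<k}\delta_j,\qquad u_k=\sup_{j\ge0}\Big(\varepsilon_{i(j)}-\tfrac12|T_j-T_k|\Big).$$

Then

$$\varepsilon_{i(k)}\le u_k\le\tfrac14,\qquad|u_{k+1}-u_k|\le\delta_k/2,\qquad\chi(u_k)\ge2\eta_k. \tag{14}$$

We claim that $u_k\to0$ along $K$. The terms of the supremum with $j<k$ are negative, because $2\varepsilon_{i(j)}<\delta_j\le T_k-T_j$. Fix $I$. For large $k\in K$, the terms with $j\ge k$ and $i(j)<I$ are also negative, because

$$T_j-T_k\ge S_{2^{-i(j)-1}}(k)>2\varepsilon_{i(j)}.$$

All other terms are at most $\varepsilon_I$. Since $I$ is arbitrary, the claim follows.

Now let

$$f(x)=v-w,\qquad\phi(x,s)=s_v-s_w+\min\{|s_w|,\chi(u)\}.$$

The four assumptions hold, since $\phi$ is continuous and $\phi(x,s)\ge f(x+s)-f(x)$. With the convention $1/0=\infty$, put

$$v_0=1,\qquad\ell_k=\min\{v_k,\delta_k,1/M_k\},\qquad v_{k+1}=v_k-\ell_k/2>0.$$

Take $x_k=(u_k,v_k,0)$ and $B_k=\operatorname{diag}(0,0,M_k)$.

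Consider Step 1 at $x_k$ with $\Delta=\delta_k$. Every admissible $s$ has $0\le s_w\le\min\{1,\delta_k\}$, so

$$s_w-\tfrac12M_ks_w^2\le\min\{1,\delta_k,1/(2M_k)\}\le2\eta_k\le\chi(u_k).$$

Hence the terms involving $s_w$ have a nonnegative sum. Also $s_v+\frac12M_ks_v^2\ge-\ell_k$. Since a small decrease of $v$ is feasible, we obtain $-\ell_k\le q<0$.

By (14), the step $s_k=x_{k+1}-x_k$ has norm at most $\delta_k$, and

$$\Phi_k(s_k)=f(x_{k+1})-f(x_k)=-\ell_k/2.$$

It therefore passes Steps 2 and 3 at the first trial. Along $K$ the iterates tend to a point $x_*=(0,v_*,0)$. This point is not critical, because $\phi(x_*,(0,0,t))=-t$ for $t\in[0,1]$. **QED**

For the sharpness of (7) we use a smooth problem that exhibits the lack of regularity discussed in [11] and [15]. For $p\ge2$, let

$$\Omega=\{x\in\mathbb R^3:\ uw=vw=0\},\qquad f(x)=|v|^p-w,\qquad\phi(x,s)=\nabla f(x)^Ts. \tag{15}$$

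The set $\Omega$ is the union of the plane $w=0$ and the $w$-axis. Assumptions A1 and A6 hold, and no point of the axis is critical.

The function $f$ has KL exponent $\theta=1-1/p$ at every point. Indeed, regular subgradients at points of the axis have third component $-1$. At a point $z$ of the plane they have norm at least $p|v|^{p-1}=pf(z)^\theta$, and $f\ge0$ on the plane.

Let $x=(u,v,0)$ with $u,v>0$, and let $M>0$. We shall use the estimate

$$-\frac{p^2v^{2p-2}}{2M}\le m(x,\Delta,M)<0\qquad\text{if }\Delta<u\ \text{ or }\ Mu\ge1. \tag{16}$$

To prove it, write the function to be minimized as

$$\Big[pv^{p-1}s_v+\frac M2s_v^2\Big]+\Big[-s_w+\frac M2(s_w^2+s_u^2)\Big].$$

The first bracket is at least the left side of (16), and it is negative for small $s_v<0$. The second is nonnegative if $s_w=0$. If $s_w\ne0$, feasibility forces $s_u=-u$. This is impossible when $\Delta<u$, and when $Mu\ge1$ it makes the second bracket at least $Mu^2/2-1/(2M)\ge0$.

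**Theorem 5.2.** *Let $\theta\in[1/2,1)$ and $a,b\ge0$ violate (7), and let $p=1/(1-\theta)$. Some run of Algorithm 2.1 on problem (15) satisfies all the other hypotheses of Theorem 3.4 and converges to a point that is neither critical nor Bouligand stationary.*

**Proof.** If $b>1$, take $x_0=(0,0,1)$, $B_k=0$, $M_k=0$, $\delta_k=(k+1)^{-b}$ and $s_k=(0,0,\delta_k)$. Then $q=\Phi_k(s_k)=-d_k=-\delta_k$. Each step is accepted, (6) holds with $\sigma=1$, and the iterates converge to a point of the axis.

Otherwise, the second inequality in (7) fails. Its left side equals $2\theta-1<1$ at $a=b=0$, and reducing $a$ and $b$ only strengthens the growth hypotheses. After multiplying $(a,b)$ by a factor in $(0,1]$, we may therefore assume that the left side equals $1$. Put

$$\mu=\max\{a,b\}>0,\qquad\gamma=1+2\mu,\qquad\beta=\gamma/p.$$

Then $\gamma(2\theta-1)=1-a$, which gives

$$\beta(2p-2)+a=\gamma+1,\qquad2\beta+2=\gamma+1+a. \tag{17}$$

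With $t=k+k_0$, define

$$x_k=(t^{-\mu},t^{-\beta},0),\qquad\delta_k=\tfrac12t^{-b},\qquad M_k=p^2t^a,\qquad B_k=\operatorname{diag}(0,0,M_k).$$

If $\mu=b$, then $\delta_k<t^{-\mu}$. If $\mu=a$, then $M_kt^{-\mu}\ge1$. So (16) and (17) give, at the first trial,

$$-\tfrac12t^{-\gamma-1}\le q<0.$$

Let $s_k=x_{k+1}-x_k$. Both $\Phi_k(s_k)$ and $f(x_{k+1})-f(x_k)$ are asymptotic to $-\gamma t^{-\gamma-1}$ as $t\to\infty$. By (17),

$$\|s_k\|_2^2\le\mu^2t^{-2\mu-2}+\beta^2t^{-2\beta-2}\le(\mu^2+\beta^2)\,t^{-\gamma-1}=o(\delta_k^2).$$

Thus, for $k_0$ large, every $s_k$ passes Steps 2 and 3 at the first trial, and (6) holds for some $\sigma>0$. The iterates converge to the origin, where (2) and (3) fail. **QED**

**Remarks.** (a) Taking $p$ large and even, we see that Corollary 3.5 fails, even for polynomial data, if either $M_k$ or $1/\delta_k$ may grow like a fixed positive power of $k$. Taking $p=2$, we see that the linear growth of $\|B_k\|_2$ allowed in [16] is too fast even for a quadratic objective.

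(b) Hypothesis (6) cannot be omitted. Let $p=2$, $\delta_k=2$ and $B_k=0$, and let $M_k\ge1$ tend to infinity arbitrarily slowly. For $x_k=(1/M_k,2^{-k},0)$, (16) gives $-2\cdot4^{-k}\le q<0$, while $\Phi_k(s_k)=-4^{-k}$ and $d_k=\frac34\,4^{-k}$. This is a run that converges to the origin.

(c) Updates with $\delta_{k+1}\le c\Delta_k$, such as doubling, can fail even with bounded $M_k$ and exact minimization of $\Phi_k$. Take $p=4$, $B_k=\operatorname{diag}(0,-1,0)$, $M_k=1$ and $x_0=(0,v_0,0)$, with $\delta_0<v_0$ and $80(1+c)v_0^2<1$. While $\delta_k<v_k$, the trust region misses the axis and the trial step is $(0,-\Delta,0)$. Acceptance implies $4v_k^3\Delta_k\ge0.05\Delta_k^2$, so

$$v_{k+1}-\delta_{k+1}\ge v_k-80(1+c)v_k^3>0.$$

No point $(0,v,0)$ is critical. By induction and Theorem 2.4, the run is infinite and converges to such a point.

Finally, we show that A4 cannot simply be retained in place of A4′, even on convex sets. The sufficiency part of the next theorem is implicit in [12].

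**Theorem 5.3.** *For a nonempty closed convex set $\Omega$, the following statements are equivalent.*

(a) *$\Omega$ has property P.*

(b) *For all $f$ and $\phi$ satisfying A1–A5, every run of Algorithm 2.1 with $\inf\delta_k>0$ and $\sup M_k<\infty$ has only critical limit points.*

**Proof.** Lemma 3.1(b) and Theorem 3.2 show that (a) implies (b).

Suppose that (a) fails. Then there are $x,\,x+\bar s\in\Omega$ and $y_j\to x$ in $\Omega$ with $y_j+\bar s/2\notin\Omega$. In particular, $\bar s$ is not a recession direction. So

$$H(y)=\max\{t\ge0:\ y+t\bar s\in\Omega\}$$

is finite on $\Omega$. It is concave and upper semicontinuous, hence continuous on each segment. Also $H(y_j)<1/2$ and $H(x)\ge1$. For $\tau\in[1/2,1]$ there is therefore $y_j'\in[y_j,x]$ with $H(y_j')=\tau$. The points $y_j'+\tau\bar s$ are zeros of $H$, and they converge to $x+\tau\bar s$.

Put $e=\bar s/\|\bar s\|_2$, $x_*=x+\frac34\bar s$ and $t_k=2^{-k}\min\{1,\|\bar s\|_2/4\}$. By the preceding paragraph, we can choose $x_k\in\Omega$ with

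$$H(x_k)=0,\qquad\|x_k-(x_*-t_ke)\|_2\le t_k/100.$$

Define $f(y)=-e^Ty$ and

$$\phi(y,s)=\begin{cases}-e^Ts&\text{if } s=te\text{ for some }t\ge0,\\ \max\{-e^Ts,\ -\|y-x_*\|_2\|s\|_2\}&\text{otherwise.}\end{cases}$$

This function is continuous in $y$, lower semicontinuous and positively homogeneous in $s$, and at least $f(y+s)-f(y)$. So A1–A5 hold. The point $x_*$ is not critical, since $te$ is feasible there for small $t>0$.

Take $\delta_k=M_k=1$, $B_k=0$ and $s_k=x_{k+1}-x_k$. No positive multiple of $e$ is feasible at $x_k$. Hence

$$q\ge-\tfrac12\|x_k-x_*\|_2^2\ge-t_k^2.$$

We have $0.48t_k\le e^Ts_k\le\|s_k\|_2\le1$ and $\|x_k-x_*\|_2\ge0.99t_k$. Therefore

$$f(x_{k+1})-f(x_k)\le\Phi_k(s_k)\le-0.4t_k^2.$$

Small multiples of $s_k$ show that $q<0$. So every $s_k$ is admissible and accepted, and $x_k\to x_*$. Thus (b) fails. **QED**

## 6 Final remarks

Martínez and Moretti asked whether the lower bound on the initial radius and the upper bound on $M_k$ can be relaxed. For the class of problems defined by A1, A3, A4′ and A5, Condition R is the exact answer. Under the additional hypotheses of Theorem 3.4, condition (7) is the exact answer for polynomial rates.

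The sufficiency results apply in particular to subhomogeneous models on polyhedra. The necessity results concern the larger classes: the model in Theorem 5.1 violates A2, and the set in Theorem 5.2 is not convex. We do not claim that Condition R or (7) is necessary in the original setting of [12].

Step 1 requires a global minimizer of a subproblem that may be nonconvex. For smooth objectives, Theorem 3.2 allows this to be a single projection. Theorem 3.4 assumes $G\equiv0$, and its thresholds for the projection variant remain to be determined.
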